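# Classes Compete for Parameters: What One Logit Misses About the Empirical NTK

Claude

*Autonomous unpublished manuscript*

## Abstract

If a $C$-class empirical neural tangent kernel (eNTK) is replaced by the scalar kernel of one random logit, does regression still behave in the same way? We answer this question for a fixed, possibly pretrained, backbone and arbitrary data, using only the randomness of the output layer. The shortcut preserves the exponent of eigendecay. However, it is systematically optimistic about the fit, and it can overstate the scaling law exponent by any factor. To quantify the gap, we introduce a Marchenko–Pastur equation in which the classes play the role of samples. For every backbone, this equation gives the effective dimension up to absolute constants and bounds the error from below. When features have separate parameters, as in two-layer networks, it also bounds the error from above. The two bounds match up to logarithmic factors in $C$, which cannot be removed. As a consequence, a balanced network with $P$ parameters generalizes as if it had $P/C$. Finally, for features with separate parameters, polylogarithmically many logits reproduce these bounds if the features are subsampled too.

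## 1 Introduction

Wei, Hu and Steinhardt (2022) study generalization through ridge regression on the eNTKs of large vision models. With $N$ examples and $C$ classes, the eNTK is an $NC\times NC$ matrix. Their experiments replace it by $I_C\otimes K$, where $K$ is the eNTK of a single randomly initialized logit. We call this the *shortcut*. It is motivated by the fact that the two kernels have the same expectation over the output layer.

Regression, however, depends on the inverse of the kernel, and the two models differ in structure. The linearized network must fit all classes with one parameter vector. The shortcut gives each class a private copy of the parameters. In this paper, we ask what those copies are worth.

We first show that the error has a sign. On average over the output layer, the shortcut attains a ridge objective no larger than that of the true eNTK, whatever the backbone, data and labels. Wei et al. explain scaling laws by two statistics, eigendecay and alignment. The shortcut gets the first exponent right and can get the second arbitrarily wrong.

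We then compute the cost of sharing. Our main result (Theorem 5) compares the expected resolvent of the true eNTK with the solution of a deterministic equation for a *scalar* kernel. The comparison is in the Loewner order, so it holds for all labels at once. It needs no random matrix hypothesis on the data and no relation between sample size and width.

Finally, we apply this result to scaling laws. For balanced networks, the equation reduces to the one defining the effective regularization $\kappa(\lambda,N)$ of Wei et al., with $P/C$ in place of $N$.

### 1.1 Related Work

The closest work is that of Mohamadi, Bae and Sutherland (2023), who justify a one-logit approximation for fully connected networks at initialization. Their errors vanish as the width grows with the dataset and the number of classes held fixed. In contrast, we allow trained backbones of any width, and we locate the point at which the approximation fails. Scalar per-logit kernels remain in use (Mahowald et al., 2026). We know of no earlier bound on what they lose in this regime.

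For a single output, finite width has been studied through leverage scores (Bach, 2017), an effective ridge (Jacot et al., 2020), and the two-layer tangent model (Montanari and Zhong, 2022). Our Corollary 8 is a multi-class counterpart of the effective ridge formula.

Our fixed point equation is the standard one for Gaussian matrices in operator-valued free probability (Helton, Rashidi Far and Speicher, 2007). Bandeira, Boedihardjo and van Handel (2023) prove that it is accurate when a dependence parameter is small. We make no such assumption, and obtain inequalities in place of approximations. Theorem 5(a) is close in spirit to the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) and to the comparison of commutative and noncommutative rank (Fortin and Reutenauer, 2004). Our skew-symmetric example is the classical one separating these ranks.

Bounding a random Riccati recursion by a deterministic one is an idea from Kalman filtering (Sinopoli et al., 2004). We apply it twice, adding classes for the lower bound and features for the upper bound.

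## 2 Preliminaries

### 2.1 Multi-class Empirical NTKs

A *backbone* computes features $g_1(x;\theta),\dots,g_h(x;\theta)$, and a *head* $W\in\mathbb R^{C\times h}$ maps them to logits. The entries of $W$ are i.i.d. and symmetric, with variance $1$ and fourth moment at most $3$. After rescaling, this covers Gaussian, uniform and Rademacher initialization. We write $w_c$ for the rows of $W$ and $\omega_a$ for its columns.

Let $\mu$ be a population or empirical distribution of inputs, and let $\mathcal H=L^2(\mu)$. The parameters lie in a Hilbert space $\mathcal P$ of dimension $P\le\infty$. We assume that the features and their gradients are square integrable. Define $D_a:\mathcal P\to\mathcal H$ by $(D_a\vartheta)(x)=\langle\nabla_\theta g_a(x),\vartheta\rangle$, and set
$$B_w=\sum_a w_aD_a,\qquad A=\begin{bmatrix}B_{w_1}\\ \vdots\\ B_{w_C}\end{bmatrix},\qquad \bar K=\sum_aD_aD_a^*.$$
As an operator on $\mathcal H^C$, the eNTK is
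$$\Theta_C=I_C\otimes K_{\rm head}+AA^*.$$
Here $K_{\rm head}\succeq0$ is the last-layer kernel, which does not depend on $W$ and is zero if the head is frozen. The shortcut is $I_C\otimes\Theta_1$. Both kernels have mean $I_C\otimes(K_{\rm head}+\bar K)$.

We call the backbone **separable** if $\mathcal P=\bigoplus_a\mathcal P_a$ and $g_a$ depends only on the parameters in $\mathcal P_a$. This holds for two-layer networks. It also holds for any pretrained network in which only the head and the last dense or convolutional hidden layer are tuned.

In examples we specify the $D_a$ directly. They are realized by features linear in $\theta$, with $K_{\rm head}=0$.

### 2.2 Measuring Generalization

Fix $\lambda>0$ and labels $y=(y_1,\dots,y_C)\in\mathcal H^C$. The *ridge value* of a kernel $\Theta=JJ^*$ is
$$\mathcal F(\Theta)=\min_\vartheta\ \|y-J\vartheta\|^2+\lambda\|\vartheta\|^2=\lambda\langle y,(\Theta+\lambda I)^{-1}y\rangle .$$
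Let $\hat{\mathcal F}$ be the ridge value for the empirical distribution of $N$ samples from $\mu$. Then $\hat{\mathcal F}/\lambda$ is the statistic from which Wei et al. estimate alignment.

The ridge value also controls test error. Train on $n$ samples with summed squared loss and penalty $N\lambda\|\vartheta\|^2$. Let $\bar{\mathcal R}_N(\Theta)$ be the expected test risk, averaged over $n=0,\dots,N-1$. The next fact is essentially known (Zhdanov and Kalnishkan, 2013; see also Mourtada and Rosasco, 2022).

**Proposition 1.** *Let $L=\sup_x\|\Theta(x,x)\|/(N\lambda)$. Then*
$$\frac{\mathcal F}{1+L}\le\mathbb E\hat{\mathcal F}\le\bar{\mathcal R}_N\le(1+L)\,\mathbb E\hat{\mathcal F}\le(1+L)\,\mathcal F .$$

From now on, expectations are over the head unless stated otherwise. The law of $W$ is invariant under signed permutations of its rows, so there is an operator $G_C$ on $\mathcal H$ with
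$$\mathbb E(\Theta_C+\lambda I)^{-1}=I_C\otimes G_C .$$
The expected ridge value is thus $\lambda\sum_c\langle y_c,G_Cy_c\rangle$ for the eNTK and $\lambda\sum_c\langle y_c,G_1y_c\rangle$ for the shortcut. We also write
$$M=K_{\rm head}+\lambda I,\qquad G_0=(M+\bar K)^{-1},\qquad \chi=1+\|\bar K\|/\lambda,\qquad \ell=\log_2(1+\chi).$$
For bounded kernels and $\lambda\ge N^{-O(1)}$, we have $\ell=O(\log N)$.

## 3 Challenges for the One-Logit Shortcut

The proofs for this section are in Appendix B.

### 3.1 The Shortcut Is Optimistic

**Theorem 2.** *For every backbone, $G_0\preceq G_1\preceq G_2\preceq\cdots$. Consequently, with $L$ computed from $\Theta_1$,*
$$\mathbb E\left[\frac{\bar{\mathcal R}_N(I_C\otimes\Theta_1)}{1+L}\right]\le\mathbb E\,\bar{\mathcal R}_N(\Theta_C).$$

One might hope that the off-diagonal blocks of the eNTK let related classes help one another. With a random head, they never improve the expected ridge value.

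### 3.2 Eigendecay Does Not Reveal the Error

**Proposition 3.** *Suppose the entries of $W$ have a density, and fix $C\ge1$ and $\gamma>0$. Almost surely, the eigenvalues of $\Theta_C$ are $O(i^{-1-\gamma})$ if and only if those of $K_{\rm head}+\bar K$ are.*

### 3.3 The Scaling Exponent Can Drop with Every Class

**Proposition 4.** *Let $\gamma>0$ and $1>r_1\ge\dots\ge r_h>0$, and let the head be Gaussian. There are a separable backbone and labels such that, almost surely, for every $C\le h$ and every fixed value of $N\lambda>0$,*
$$\bar{\mathcal R}_N(\Theta_C)\asymp N^{-r_C}\qquad\text{and}\qquad\bar{\mathcal R}_N(I_C\otimes\Theta_1)\asymp N^{-r_1}.$$
*All of these kernels have eigenvalues $\asymp i^{-1-\gamma}$. The implied constants may depend on $W$.*

## 4 A Random Matrix Perspective on Parameter Sharing

### 4.1 The Class-wise Marchenko–Pastur Equation

Define maps between operators on $\mathcal P$ and operators on $\mathcal H$ by
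$$\eta(R)=\sum_aD_aRD_a^*,\qquad\eta^*(G)=\sum_aD_a^*GD_a .$$
For a real number $s\ge0$ of classes, let $G_\star(s)$ be the unique positive solution of
$$G=\big(M+\eta(R)\big)^{-1},\qquad R=\big(I+s\,\eta^*(G)\big)^{-1}.\tag{1}$$
It exists and is nondecreasing in $s$ by Lemma 11, and $G_\star(0)=G_0$.

For intuition, $\eta^*(G)$ measures how heavily one class uses each direction in parameter space. The operator $R$ is what remains available when $s$ classes do so. Each class then performs scalar regression with the reduced kernel $K_{\rm head}+\eta(R)$.

### 4.2 The Sharing Theorem

Let $d(G)=\operatorname{Tr}(I-M^{1/2}GM^{1/2})$. This is the effective dimension that the backbone supplies to each class.

**Theorem 5.** *The following hold for every $\mu$ and every $\lambda>0$.*

*(a) For every backbone and every $C\ge1$,*
$$\tfrac14\,d(G_\star(C))\le d(G_C)\le8\,d(G_\star(C)).$$

*(b) For every backbone and every $C\ge\ell+1$,*
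$$G_C\succeq G_\star\!\left(\frac{C-1}{4\ell}\right).$$

*(c) For every separable backbone, every $C\ge1$ and every $\varepsilon\in(0,\frac14]$,*
$$G_C\preceq\frac1{1-3\varepsilon}\,G_\star\!\left(\frac{8C\ell}{\varepsilon^3}\right).$$

Parts (b) and (c) bound the expected ridge value for all labels, and Proposition 1 transfers these bounds to the learning curve. Lemma 12 gives an explicit lower bound that also covers $C<\ell+1$. Part (c) yields an upper bound for deep networks when it is applied to the last hidden layer alone, since further parameters only lower the ridge value.

Both logarithms are needed, and so is the separability assumption in (c).

**Proposition 6.** *With Rademacher heads, there are sequences of instances with $\ell\to\infty$ of each of the following kinds.*

1. *The backbone is separable, $C\asymp\ell$, and $\langle u,G_Cu\rangle/\langle u,G_\star(4)u\rangle\to0$ for some $u\in\mathcal H$.*
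2. *The backbone is separable, $C=2$, and $\operatorname{Tr}G_2/\operatorname{Tr}G_\star(\ell/5)\to\infty$.*
3. *The backbone is not separable, $C=2$, $\ell\asymp\log h$, and $\operatorname{Tr}G_2/\operatorname{Tr}G_\star(\frac{h-1}4)\to\infty$.*

We prove Theorem 5 and Proposition 6 in Appendix A.

## 5 Scaling Laws with Many Classes

The proofs for this section are in Appendix C.

### 5.1 When One Logit Is Enough

Let $\Lambda=\eta^*(G_0)$. Its trace is $d(G_0)$, so $\|\Lambda\|\ge d(G_0)/P$.

**Corollary 7.** *Let the backbone be separable, and suppose that $\nu=C\ell\|\Lambda\|\le2^{-11}$. Then $G_0\preceq G_1\preceq G_C\preceq(1+O(\nu^{1/4}))G_0$. The ridge fits $\hat y$ of the eNTK and $\hat y_{\rm short}$ of the shortcut satisfy*
$$\mathbb E\|\hat y-\hat y_{\rm short}\|^2=O(\nu^{1/4})\cdot\mathbb E\mathcal F(I_C\otimes\Theta_1).$$

The sample size enters only through $\ell$ and $\Lambda$, and it may greatly exceed the width.

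### 5.2 Effective Regularization

Call a backbone with $P<\infty$ **balanced** if $\eta^*((M+r\bar K)^{-1})$ is a multiple of the identity for all $r\in(0,1]$. An example is $g_a(x)=\psi(x-\theta_a)$ at $\theta_a=a/h$, with uniform inputs on the circle. This backbone is separable, and rotation by $1/h$ permutes its features transitively.

For a balanced backbone, substituting $R=rI$ into (1) gives
$$G_\star(s)=(M+r\bar K)^{-1},\qquad 1=r+\frac sP\operatorname{Tr}\big[r\bar K(M+r\bar K)^{-1}\big].$$
Sharing therefore shrinks the backbone's kernel by a factor $r$, which moves the model toward last-layer regression. If the head is frozen and $\bar K$ has eigenvalues $\lambda_i$, then $\kappa=\lambda/r$ satisfies
$$\lambda G_\star(s)=\kappa(\kappa I+\bar K)^{-1},\qquad 1=\frac\lambda\kappa+\frac1{P/s}\sum_i\frac{\lambda_i}{\kappa+\lambda_i}.\tag{2}$$
This is the effective regularization of Wei et al. at sample size $P/s$.

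**Corollary 8.** *Let the backbone be separable and balanced, with a frozen head. Let $\gamma>0$ and $0<\alpha<1+\gamma$. Suppose that the eigenpairs $(\lambda_i,v_i)$ of $\bar K$ satisfy*
$$\lambda_i\asymp i^{-1-\gamma},\qquad\sum_c\langle y_c,v_i\rangle^2\asymp i^{-1-\alpha}\qquad(i\le P),$$
*and that the labels have squared norm $O(P^{-\alpha})$ outside their span. If $\lambda\le1$ and $8\ell+1\le C\le P$, then*
$$\lambda^{\frac\alpha{1+\gamma}}+\Big(\frac C{\ell P}\Big)^{\alpha}\lesssim\mathbb E\mathcal F(\Theta_C)\lesssim\lambda^{\frac\alpha{1+\gamma}}+\Big(\frac{C\ell}P\Big)^{\alpha},$$
*whereas $\mathbb E\mathcal F(I_C\otimes\Theta_1)\lesssim\lambda^{\frac\alpha{1+\gamma}}+(\ell/P)^\alpha$.*

In the notation of Wei et al., $\alpha=\gamma+\delta$. Up to logarithms, the true curve levels off when the effective dimension reaches $P/C$, while the shortcut keeps improving until it reaches $P$.

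### 5.3 A Corrected Shortcut

Choose $C'\le C$ and put $p=C'/C$. Keep each $D_a$ independently with probability $p$, multiply the kept ones by $p^{-1/2}$, and leave $K_{\rm head}$ unchanged. Attach a head with $C'$ logits, and fit the classes in groups of $C'$. Let $I_{C'}\otimes G'$ be the resulting resolvent, averaged over the head and the subsampling.

**Theorem 9.** *Let the backbone be separable with $P<\infty$, and put $\ell_+=\log_2(2+C\|\bar K\|/\lambda)$. If $C\ge C'\ge1+5\ell_+\log_2(2P)$, then*
$$\tfrac1{14}\,G_\star\big(C/(56\ell_+)\big)\preceq G'\preceq4\,G_\star(512\,C\ell).$$

A kernel matrix of side $NC'$ thus obeys bounds of the same form as the true eNTK, with $C'$ polylogarithmic.

## 6 Discussion

The one-logit shortcut omits the competition between classes for parameters. Equation (1) gives a lower bound on the cost of this competition for every backbone, and determines it up to logarithms for separable ones.

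Our results have three limitations. First, we ran no experiments, and our constants are too large to correct published numbers. For Food-101 on a ResNet-101, the sizes reported by Wei et al. give $NC/P\approx0.17$. Near interpolation, $C\|\Lambda\|$ is therefore at least about this large, so the effect seems worth measuring.

Second, Proposition 1 is informative when $N\lambda$ is at least comparable to the diagonal of the kernel. For smaller $\lambda$, our results concern the ridge value and not the test risk.

Finally, Proposition 6 shows that a general backbone can do much worse than (1) predicts. We do not know whether trained deep networks ever behave like that example.

## A Analysis of Parameter Sharing (Proofs for Section 4)

### A.1 Auxiliary Lemmas

**Lemma 10.** *(i) If $X,Y$ are positive and invertible and $B$ is bounded, then*
$$\langle v,(X^{-1}+B^*Y^{-1}B)^{-1}v\rangle=\min_z\ \langle v-B^*z,X(v-B^*z)\rangle+\langle z,Yz\rangle .$$
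*(ii) If the $\xi_j$ are independent head entries and the $z_{jk}$ are vectors in a Hilbert space, then*
$$\mathbb E\Big\|\sum_{j,k}(\xi_j\xi_k-\delta_{jk})z_{jk}\Big\|^2\le2\sum_{j,k}\|z_{jk}\|^2 .$$

*Proof.* For (i), minimize the quadratic and apply the Woodbury identity. For (ii), the variables $\xi_j^2-1$ and $\xi_j\xi_k$ $(j<k)$ are orthogonal, with second moments at most $2$ and $1$ respectively. Now use $\|z_{jk}+z_{kj}\|^2\le2\|z_{jk}\|^2+2\|z_{kj}\|^2$. ∎

For $G\succeq0$, define
$$T(G)=\Big(M+\eta\big((I+\eta^*(G))^{-1}\big)\Big)^{-1},$$
so that (1) reads $G=T(sG)$. The map $T$ is monotone. Since $M+\bar K\preceq\chi M$,
$$G_0\preceq T(G)\preceq M^{-1}\preceq\chi G_0.\tag{3}$$

**Lemma 11.** *We have $T(tG)\succeq tT(G)$ for $t\in[0,1]$. Equation (1) has a unique positive solution, which is nondecreasing in $s$. If $G\preceq T(sG)$ then $G\preceq G_\star(s)$, and if $G\succeq T(sG)$ then $G\succeq G_\star(s)$.*

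*Proof.* For $q\ge1$, we have $(I+\eta^*(G)/q)^{-1}\preceq q(I+\eta^*(G))^{-1}$. Together with (3), this gives
$$T(G/q)^{-1}\preceq qT(G)^{-1}-(q-1)M\preceq\big(1+(1-\chi^{-1})(q-1)\big)T(G)^{-1}.$$
The first claim follows.

The same inequality shows that if two operators are within a factor $q$ of each other in the Loewner order, then their images under $G\mapsto T(sG)$ are within a factor $1+(1-\chi^{-1})(q-1)$. By (3), any two images are within a factor $\chi$. The iterates from any starting point therefore converge in norm to a common limit, which is the unique fixed point.

The comparison statements follow by iterating the monotone map. They imply monotonicity in $s$, since $G_\star(s)\preceq T(s'G_\star(s))$ for $s'\ge s$. ∎

### A.2 Proof of Theorem 5(a)

Let $(G,R)$ solve (1) with $s=C$, and define
$$\Gamma=M^{1/2}GM^{1/2},\qquad X=(I_C\otimes M^{-1/2})A,\qquad Z=(I_C\otimes\Gamma^{1/2})XR^{1/2}.$$
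Both $\Gamma$ and $R$ lie between $0$ and $I$. Equation (1) gives
$$\mathbb EZZ^*=I_C\otimes(I-\Gamma),\qquad\mathbb EZ^*Z=I-R .$$
Both of these operators therefore have trace $m=C\,d(G)$. With $\varphi(t)=t/(1+t)$, we also have
$$C\,d(G_C)=\mathbb E\sum_i\varphi\big(\sigma_i(X)^2\big).$$

*Lower bound.* Write $Z=\sum_j\xi_jE_j$, where $\xi_j$ runs over the entries of $W$. Apply Lemma 10(ii) in the Hilbert–Schmidt norm with $z_{jk}=E_jE_k^*$. This gives
$$\mathbb E\|ZZ^*\|_{\rm HS}^2\le\|\mathbb EZZ^*\|_{\rm HS}^2+2\|\mathbb EZ^*Z\|_{\rm HS}^2\le3m .$$
We have $\sigma_i(X)\ge\sigma_i(Z)$ and $\varphi(t)\ge t/2-t(1+t)/16$. Hence $C\,d(G_C)\ge m/2-4m/16=m/4$.

*Upper bound.* Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $I_C\otimes\Gamma$ and $R$ onto $[0,\frac12)$. Each has rank at most $2m$. The operator $X'=(I-\Pi_1)X(I-\Pi_2)$ thus differs from $X$ by rank at most $4m$, and it satisfies $\|X'\|_{\rm HS}^2\le4\|Z\|_{\rm HS}^2$. Interlacing of singular values and $\varphi(t)\le\min(1,t)$ give $C\,d(G_C)\le4m+4m$. ∎

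### A.3 Proof of Theorem 5(b)

We add the classes one at a time. Let $B,B_1,B_2,\dots$ be independent copies of $B_w$, and put
$$R_c=\Big(I+\sum_{j\le c}B_j^*M^{-1}B_j\Big)^{-1}.$$
Taking the Schur complement of the other $C-1$ classes gives
$$G_C=\mathbb E\,(M+BR_{C-1}B^*)^{-1}\succeq\big(M+\eta(\mathbb ER_{C-1})\big)^{-1},\tag{4}$$
where the inequality is operator convexity of the inverse.

**Lemma 12.** *Define $S_0=0$ and $S_{c+1}=S_c+\frac12T(S_c)$. Then $G_C\succeq T(S_{C-1})$ for every backbone and every $C\ge1$.*

*Proof.* Put $Q_c=I+\eta^*(S_c)$. By (4), it suffices to show that $\mathbb ER_c\preceq Q_c^{-1}$. This holds for $c=0$.

Assume it for $c$, and write $Q=Q_c$, $H=T(S_c)=(M+\eta(Q^{-1}))^{-1}$ and $V=\eta^*(H)$. Fix $v,\vartheta\in\mathcal P$. We apply Lemma 10(i) to $R_{c+1}=(R_c^{-1}+B_{c+1}^*M^{-1}B_{c+1})^{-1}$ with the test vector $z=HB_{c+1}\vartheta$. Since $B_{c+1}$ is independent of $R_c$,
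$$\langle v,\mathbb ER_{c+1}v\rangle\le\mathbb E\|Q^{-1/2}(v-B_{c+1}^*z)\|^2+\mathbb E\langle z,Mz\rangle .$$
The vector $B_{c+1}^*z=\sum_{a,b}w_aw_bD_a^*HD_b\vartheta$ has mean $V\vartheta$. By Lemma 10(ii), the right-hand side is at most
$$\|Q^{-1/2}(v-V\vartheta)\|^2+\sum_b\big\langle HD_b\vartheta,\big(2\eta(Q^{-1})+M\big)HD_b\vartheta\big\rangle
\le\|Q^{-1/2}(v-V\vartheta)\|^2+2\langle\vartheta,V\vartheta\rangle .$$
At $\vartheta=\frac12(Q+V/2)^{-1}v$, the last expression equals $\langle v,(Q+V/2)^{-1}v\rangle$. Since $Q+V/2=Q_{c+1}$, the induction is complete. ∎

*Proof of Theorem 5(b).* Let $s=(C-1)/(4\ell)\ge\frac14$ and $G_\star=G_\star(s)$. Let $t_c$ be the largest $t$ such that $S_c\succeq tsG_\star$. This sequence is nondecreasing and starts at $0$.

While $t_c<1$, Lemma 11 and (3) give $T(S_c)\succeq\max(t_c,\chi^{-1})G_\star$. Therefore
$$t_{c+1}+\chi^{-1}\ge\Big(1+\frac1{4s}\Big)(t_c+\chi^{-1}).$$
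Since $1+x\ge2^x$ on $[0,1]$, we have $(1+\frac1{4s})^{C-1}\ge2^\ell=1+\chi$. This forces $t_{C-1}\ge1$, and Lemma 12 gives $G_C\succeq T(sG_\star)=G_\star$. ∎

### A.4 Proof of Theorem 5(c)

We now add the features gradually. The argument uses only the following properties of the columns of the head: they are independent, their laws are invariant under signed permutations, and the first coordinate $\omega^{(1)}$ of each column $\omega$ satisfies
$$\mathbb E(\omega^{(1)})^2=1,\qquad\mathbb E\big[(\omega^{(1)})^2\|\omega\|^2\big]\le3C.\tag{5}$$
For our head, the second expectation is at most $C+2$.

By separability, $AA^*=\sum_a\omega_a\omega_a^{\mathsf T}\otimes D_aD_a^*$. Let $b_1,\dots,b_h$ be independent Bernoulli$(t)$ variables, and define $U(t)$ by
$$I\otimes U(t)=\mathbb E\Big(I\otimes M+\sum_ab_a\,\omega_a\omega_a^{\mathsf T}\otimes D_aD_a^*\Big)^{-1}.$$
Then $U$ is a polynomial in $t$, and it decreases from $U(0)=M^{-1}$ to $U(1)=G_C$. It is invertible, since $U\succeq G_0$ by operator convexity.

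**Lemma 13.** *Let $k=4C/\varepsilon^2$. For $t\le1-\varepsilon$,*
$$\frac{d}{dt}U^{-1}\succeq\frac1{1+\varepsilon}\,\eta\big((I+k\,\eta^*(U))^{-1}\big).$$

*Proof.* Fix $a$ and write $D=D_a$. Let $U_0$ and $U_1$ be the analogues of $U$ conditional on $b_a=0$ and $b_a=1$, and put $\Delta_a=U_0-U_1$. Then
$$0\preceq\Delta_a\preceq U_0,\qquad U_0=U+t\Delta_a,\qquad U_0\preceq U/\varepsilon .$$
The last inequality holds because $U\succeq(1-t)U_0$.

Fix $u\in\mathcal H$ and $z\in\mathcal P_a$. Apply Lemma 10(i) to the addition of feature $a$, with $v=e_1\otimes u$ and test vector $\omega_a^{(1)}z$. The column $\omega_a$ is independent of the other features, so (5) gives
$$\langle u,\Delta_au\rangle\ge2\langle u,U_0Dz\rangle-3C\langle Dz,U_0Dz\rangle-\|z\|^2 .$$
In the first term on the right, substitute $U_0=U+t\Delta_a$ and use
$$2|\langle u,\Delta_aDz\rangle|\le\varepsilon\langle u,\Delta_au\rangle+\varepsilon^{-1}\langle Dz,U_0Dz\rangle .$$
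Since $(3C+\varepsilon^{-1})/\varepsilon\le k$, we obtain
$$(1+\varepsilon)\langle u,\Delta_au\rangle\ge2\langle u,UDz\rangle-k\langle Dz,UDz\rangle-\|z\|^2 .$$
Maximizing over $z$ gives
$$(1+\varepsilon)\Delta_a\succeq UD_a(I+kD_a^*UD_a)^{-1}D_a^*U .$$
Now $dU/dt=-\sum_a\Delta_a$, so $\frac d{dt}U^{-1}=\sum_aU^{-1}\Delta_aU^{-1}$. By separability, $\eta^*(U)$ is block diagonal with blocks $D_a^*UD_a$. Summing over $a$ proves the lemma. ∎

*Proof of Theorem 5(c).* Put $\sigma=2\ell/\varepsilon\ge8$ and $s=\sigma k=8C\ell/\varepsilon^3$. Write $G_\star=G_\star(s)$ and $K_\star=G_\star^{-1}-M$.

Suppose that $U(t)^{-1}\succeq M+\tau K_\star$ for some $\tau\in[0,1]$, and let $q=\max(\tau,\chi^{-1})$. By (3) and monotonicity, $U\preceq G_\star/q$ from time $t$ onward. Lemma 13 then gives, on $[t,1-\varepsilon]$,
$$\frac d{dt}U^{-1}\succeq\frac{\min(1,\sigma q)}{1+\varepsilon}\,K_\star.\tag{6}$$

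Start from $t=\tau=0$, and proceed in stages of length $(1+\varepsilon)/\sigma\le\varepsilon/\ell$. By (6), each stage raises $\tau$ by at least $\min(\sigma^{-1},q)$. After $j\ge1$ stages, we may therefore take $\tau=\min(\sigma^{-1},2^{j-1}/\chi)$.

For $j=\lfloor\ell\rfloor$, we have $2^{j-1}/\chi\ge\frac14$. Thus $\tau=\sigma^{-1}$ is reached by time $\varepsilon$, and the minimum in (6) equals $1$ on $[\varepsilon,1-\varepsilon]$. Integrating over this interval,
$$G_C^{-1}\succeq U(1-\varepsilon)^{-1}\succeq M+\frac{1-2\varepsilon}{1+\varepsilon}K_\star\succeq(1-3\varepsilon)\,G_\star^{-1}.\qquad∎$$

### A.5 Proof of Proposition 6

*Part 1.* Let $n=4^C$ and $\lambda=4^{-C}$. Let $\mathcal H$ have orthonormal basis $u,z_1,\dots,z_n$. Take $2n$ features with one parameter each, given by $D_{j,\pm}=z_j\pm n^{-1/2}u$. Then $\bar K=2I$, so $\ell\asymp C$.

For $G=I/(2\lambda)$, we have $(I+4\eta^*(G))^{-1}\preceq\frac\lambda2I$. Thus $T(4G)\succeq G$, and Lemma 11 gives $\lambda G_\star(4)\succeq\frac12I$.

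To fit the label $e_1\otimes u$ with the true eNTK, take
$$\vartheta_{j,\pm}=\pm\,2^{C-1}n^{-1/2}\,\omega^{(1)}_{j,+}\,\mathbf 1\{\omega_{j,+}=\omega_{j,-}\}.$$
Then $A\vartheta$ is a sum of $n$ independent terms, with total mean $e_1\otimes u$ and total variance at most $C2^C/n$. Also $\mathbb E\|\vartheta\|^2=2^{C-1}$. Hence $\lambda\langle u,G_Cu\rangle\le(C+1)2^{-C}$.

*Part 2.* Let $\mathcal H=\mathbb R$, $D_a\vartheta=\vartheta_a/\sqrt h$ and $\lambda=4^{-h}$, with $h\ge2$. For $s\le h/2$ we have $T(2s)\le2$, so $G_\star(s)\le2$. This range includes $s=\ell/5$. The two rows of $W$ are parallel with probability $2^{1-h}$, and then $\Theta_2$ is singular. Thus $G_2\ge2^{1-h}/(2\lambda)=2^h$.

*Part 3.* Let $\mathcal H=\mathbb R^h$ and $\lambda=1/h$. Let $\mathcal P$ be the skew-symmetric $h\times h$ matrices with the Frobenius inner product, and put $D_a\vartheta=\vartheta e_a$. Then
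$$B_w^*u=\tfrac12(uw^{\mathsf T}-wu^{\mathsf T}),\qquad\bar K=\tfrac{h-1}2I,\qquad\eta^*(I)=I .$$
For $G=\frac4{h-1}I$ and $s=\frac{h-1}4$, we have $T(sG)\preceq G$. Hence $\operatorname{Tr}G_\star(s)\le8$. On the other hand, $A^*$ annihilates $(w_1,w_2)$. Thus $\Theta_2$ is always singular, and $\operatorname{Tr}G_2\ge h/2$. ∎

## B Proofs for Sections 2 and 3

*Proof of Proposition 1.* Here expectations are over the sample. Let $\mathbf K$ be the $NC\times NC$ Gram matrix and $\mathbf y$ the vector of sampled labels. Block Cholesky factorization gives
$$\hat{\mathcal F}=\lambda\,\mathbf y^{\mathsf T}(\mathbf K+N\lambda I)^{-1}\mathbf y=\lambda\sum_{n=1}^N\epsilon_n^{\mathsf T}V_n^{-1}\epsilon_n .$$
Here $\epsilon_n$ is the error at $x_n$ of the predictor trained on the first $n-1$ points. The Schur complement $V_n$ lies between $N\lambda I$ and $N\lambda I+\Theta(x_n,x_n)$. Taking expectations gives the two middle inequalities. The last inequality holds because an expected minimum is at most the minimum of the expectations.

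For the first inequality, let $r=\lambda(\Theta+\lambda I)^{-1}y$, so that $\mathcal F=\langle r,y\rangle=\|r\|^2+\langle r,\Theta r\rangle/\lambda$. Let $\mathbf r$ be its vector of sampled values. For any $t$,
$$\hat{\mathcal F}\ge\frac{2t}N\mathbf r^{\mathsf T}\mathbf y-t^2\Big(\frac{\|\mathbf r\|^2}N+\frac{\mathbf r^{\mathsf T}\mathbf K\mathbf r}{N^2\lambda}\Big).$$
Separating the diagonal blocks shows that $\mathbb E\,\mathbf r^{\mathsf T}\mathbf K\mathbf r/N^2\le\langle r,\Theta r\rangle+L\lambda\|r\|^2$. Thus $\mathbb E\hat{\mathcal F}\ge(2t-t^2(1+L))\mathcal F$. Take $t=1/(1+L)$. ∎

*Proof of Theorem 2.* The operators $R_c$ decrease in $c$, so the equality in (4) shows that $G_C$ increases for $C\ge1$. The inequality in (4) gives $G_1\succeq G_0$. For the claim about risks, apply $G_1\preceq G_C$ to the empirical distribution of the sample. Then average over the sample and use the middle inequalities of Proposition 1. ∎

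*Proof of Proposition 3.* The operators with singular values $O(i^{-(1+\gamma)/2})$ form a vector space $\mathcal J$. A finite block operator belongs to $\mathcal J$ exactly when all of its blocks do.

The eigenvalue bound for $\Theta_C$ therefore says that $K_{\rm head}^{1/2}$ and all the $B_{w_c}$ lie in $\mathcal J$. The bound for $K_{\rm head}+\bar K$ says that $K_{\rm head}^{1/2}$ and all the $D_a$ do. The set $\{w:B_w\in\mathcal J\}$ is a linear subspace of $\mathbb R^h$. It is the whole space if all the $D_a$ lie in $\mathcal J$, and it is a null set otherwise. ∎

*Proof of Proposition 4.* Let $(f_i)$ be the real Fourier basis on the circle. Put $\alpha=(1+\gamma)r_1$ and $\gamma_a=\alpha/r_a-1$, so that $\gamma=\gamma_1\le\dots\le\gamma_h$. Define
$$D_a\vartheta=\sum_ii^{-(1+\gamma_a)/2}\vartheta_{a,i}f_i,\qquad y_c=\sum_ii^{-(1+\alpha)/2}f_i .$$
On the $i$-th mode, $\Theta_C$ acts as the matrix $V_i=\sum_ai^{-1-\gamma_a}\omega_a\omega_a^{\mathsf T}$. Its norm is $\asymp i^{-1-\gamma}$. This gives the claimed eigendecay and shows that $\Theta_C(x,x)$ is bounded.

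Almost surely $\omega_1,\dots,\omega_C$ span $\mathbb R^C$, so the smallest eigenvalue of $V_i$ is $\gtrsim i^{-1-\gamma_C}$. Let $n$ be a unit normal to $\omega_1,\dots,\omega_{C-1}$. Then $n^{\mathsf T}V_in\lesssim i^{-1-\gamma_C}$, and $n^{\mathsf T}\mathbf 1\ne0$ almost surely. By Cauchy–Schwarz,
$$\mathbf 1^{\mathsf T}(V_i+\lambda I)^{-1}\mathbf 1\ge\frac{(n^{\mathsf T}\mathbf 1)^2}{n^{\mathsf T}V_in+\lambda}.$$
Combining the two bounds and using $\alpha<1+\gamma_C$, we find that as $\lambda\to0$,
$$\mathcal F(\Theta_C)\asymp\sum_ii^{-1-\alpha}\frac\lambda{\lambda+i^{-1-\gamma_C}}\asymp\lambda^{r_C}.$$
The shortcut consists of $C$ copies of the one-class problem. Proposition 1 completes the proof. ∎

## C Proofs for Section 5

*Proof of Corollary 7.* We may assume $\nu>0$. If $s\|\Lambda\|<1$, then $G=G_0/(1-s\|\Lambda\|)$ satisfies $(I+s\eta^*(G))^{-1}\succeq(1-s\|\Lambda\|)I$. Hence $T(sG)\preceq G$, and so $G_\star(s)\preceq G$. Theorem 5(c) with $\varepsilon=(8\nu)^{1/4}$ now gives
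$$G_C\preceq\frac{G_0}{(1-3\varepsilon)(1-\varepsilon)}.$$

For the second claim, let $z=(\Theta_C+\lambda I)^{-1}y$ and $z_0=(I_C\otimes G_0)y$. The corresponding fits are $\hat y=y-\lambda z$ and $\hat y_0=y-\lambda z_0$. Since $\mathbb E\Theta_C+\lambda I=I_C\otimes G_0^{-1}$,
$$\mathbb E\|\hat y-\hat y_0\|^2\le\lambda\,\mathbb E\langle z-z_0,(\Theta_C+\lambda I)(z-z_0)\rangle=\lambda\sum_c\langle y_c,(G_C-G_0)y_c\rangle .$$
The same bound holds for $\hat y_{\rm short}$ with $G_1$ in place of $G_C$. Conclude by the triangle inequality. ∎

*Proof of Corollary 8.* Put $\Phi(s)=\lambda\sum_c\langle y_c,G_\star(s)y_c\rangle$. Let $2\le s\le P$, and let $\kappa$ solve (2).

The sum in (2) is at most $P/2$, which forces $\kappa\ge\lambda_P$. Also $\kappa\le\lambda+\operatorname{Tr}\bar K\lesssim1$. In this range, the sum is $\asymp\kappa^{-1/(1+\gamma)}$. The two terms on the right of the scalar equation in (2) add to $1$, so
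$$\kappa\asymp\lambda+(s/P)^{1+\gamma}.$$
Splitting the following sum at $i\asymp\kappa^{-1/(1+\gamma)}$ gives
$$\Phi(s)\asymp\sum_{i\le P}\frac{\kappa\,i^{-1-\alpha}}{\kappa+\lambda_i}+O(P^{-\alpha})\asymp\kappa^{\frac\alpha{1+\gamma}}\asymp\lambda^{\frac\alpha{1+\gamma}}+(s/P)^\alpha .$$
The upper bound also holds for $s>P$, because $\Phi(s)\le\|y\|^2\lesssim1$. Now apply Theorem 5(b) and (c) with $\varepsilon=\frac14$. For the shortcut, apply (c) with one class. ∎

*Proof of Theorem 9.* Let $\xi_a$ indicate that feature $a$ is kept. The subsampled model is the original backbone with head columns $\xi_a\omega_a/\sqrt p\in\mathbb R^{C'}$. These columns satisfy (5), since $(C'+2)/p\le3C$. The argument of Section A.4 with $\varepsilon=\frac14$ therefore gives the upper bound.

For the lower bound, condition on $\xi$. Let $T'$ and $G'_\star$ refer to the subsampled backbone. Its mean kernel is at most $C\bar K$, so its value of $\ell$ is at most $\ell_+$. By Theorem 5(b), its head-averaged resolvent is at least $I_{C'}\otimes G'_\star(s')$, where
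$$s'=\frac{C'-1}{4\ell_+}\ge\tfrac54\log_2(2P).$$
Put $s=s'/(7p)\ge C/(56\ell_+)$ and $G=G_\star(s)$, and define
$$Y_a=\frac{\xi_a}p\,G^{1/2}D_a(I+sD_a^*GD_a)^{-1}D_a^*G^{1/2}.$$
These operators are independent and act on a common space of dimension at most $P$. They satisfy $0\preceq Y_a\preceq(7/s')I$, and $\sum_a\mathbb EY_a\preceq I$ by (1).

We use the matrix Chernoff inequality (Tropp, 2012): if independent $n\times n$ matrices satisfy $0\preceq Y_a\preceq bI$ and $\sum_a\mathbb EY_a\preceq I$, then
$$\mathbb P\Big(\Big\|\sum_aY_a\Big\|\ge t\Big)\le n(e/t)^{t/b}\qquad(t\ge e).$$
Taking $t=6$, we have $\sum_aY_a\preceq6I$ except with probability at most $P\,2^{-6s'/7}\le\frac12$. When this holds,
$$T'(s'G/7)^{-1}=M+G^{-1/2}\Big(\sum_aY_a\Big)G^{-1/2}\preceq7G^{-1}.$$
Lemma 11 then gives $G'_\star(s')\succeq G/7$. Averaging over $\xi$ yields $G'\succeq G/14$. ∎
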